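# Concept Algebra Works When Concepts Take Turns

Claude

*Autonomous unpublished manuscript*

## Abstract

Concept transfer steers a diffusion model by adding and subtracting the scores of different prompts. Wang, Gui, Negrea and Veitch justify it through causal separability, a property that does not depend on how images are encoded. The sampler does depend on the encoding, because noise is added in a latent space. We ask for which data there is *some* latent space that makes concept transfer accurate, and we answer this for any finite collection of finite-valued concepts. The error can be made arbitrarily small if and only if the data are a limit of processes in which the concepts take turns adding to the image. Equivalently, the posterior over concepts is a product and obeys Jensen's inequality for separately convex functions. This condition lies strictly between causal separability and additivity of the clean score. Thus some interacting concepts are repaired by rescaling a coordinate, while some concepts with exactly additive scores defeat every autoencoder of every dimension. The main step shows that transfer errors made at different noise levels cannot cancel.

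## 1 Introduction

Wang et al. [Wan+23] proposed controlling a text-to-image model by arithmetic on scores. To obtain a photorealistic frog, one runs the sampler with

$$s[\text{frog, cartoon}]-s[\text{cartoon}]+s[\text{photorealistic}].$$

They show that this is the score of the intended distribution when the concepts are *causally separable*, meaning that each concept generates its own independent features of the image. They also describe a failure. Sex and species are not separable, since being male adds antlers to a deer and not to a nurse.

That argument concerns clean images. A diffusion sampler uses the scores of noisy images, and for these Wang et al. assume separability again at every noise level. Whether this holds depends on the coordinates in which noise is added. In a latent diffusion model the coordinates are a design choice.

So a failure of concept transfer has two possible explanations. The latent space may be badly chosen, or the concepts may be related in a way that no latent space can accommodate. How can we tell which? One guess is that a good latent space exists only for causally separable concepts. Another is that it exists whenever the clean score is additive.

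Both guesses are wrong. Picture one painter for each concept, who knows the value of that concept only. Causal separability has the painters work without seeing each other's work. Concept transfer needs only that they *take turns*: each may look at the canvas so far, and may return to it many times. If the species painter draws a body and the sex painter then adds features suited to that body, a good latent space exists. If no such schedule approximates the data, none does.

Section 2 defines the error of concept transfer in a latent space. Section 3 shows that a small output error forces the concepts to stay nearly independent throughout denoising. Section 4 derives the characterization and gives examples on both sides of it.

## 2 A Latent Space View

**Concept Models** Let $\mathscr Z_1,\dots,\mathscr Z_k$ be finite sets of concept values, and let $\Omega$ be their product. A *concept model* is a family of strictly positive densities $p(y\mid z)$, $z\in\Omega$, on $\mathbb R^m$, where $m\ge2$. As in [Wan+23], a prompt elicits a distribution $Q$ on $\Omega$, and hence the image density $p[Q]=\sum_zQ(z)p(\cdot\mid z)$.

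Write $\Delta$ for the set of distributions on $\Omega$, $\mathcal P$ for the product distributions, and $U$ for the uniform distribution. The score $s[Q]=\nabla\log p[Q]$ is *arithmetically disentangled* if, on $\mathcal P$, it is a sum of terms that each depend on one factor of $Q$. The model is *causally separable* if $Y$ is an invertible differentiable function of features $Y_0,\dots,Y_k$ with law $p(y_0)\prod_ip(y_i\mid z_i)$.

**Autoencoders** We allow latent spaces that are random, lossy, or of very high dimension.

**Definition 2.1.** An *autoencoder* consists of a Markov kernel taking $Y$ to a latent $X\in\mathbb R^d$, for any $d$, and a Markov kernel taking $X$ to a reconstruction $Y'\in\mathbb R^m$. Neither kernel sees the concepts. We require $|X|$ to have finite exponential moments of all orders. The autoencoder is *invertible* if $X$ is an injective function of $Y$ and $Y'=Y$.

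**Sampling** We parametrize diffusion by the precision $\tau$, as in [EM21; Mon23]. Let $\xi_\tau=\tau X+\beta_\tau$, with $\beta$ an independent Brownian motion. Then $\xi_\tau/\tau$ is the latent plus Gaussian noise of variance $t=1/\tau$. If $s_t[Q]$ denotes its score when $Z\sim Q$, the denoiser is

$$\mu_Q(\xi,\tau)=\mathbb E_Q[X\mid\xi_\tau=\xi]=t\xi+t\,s_t[Q](t\xi).$$

Affine combinations of scores and of denoisers are therefore the same operation.

Take a source $Q\in\mathcal P$ and a target $Q^*\in\mathcal P$. Let $Q^{(i)}$ be $Q$ with its $i$th factor replaced by that of $Q^*$. The *transfer sampler* solves

$$d\xi_\tau=\Big(\mu_Q+\sum_{i=1}^k\big(\mu_{Q^{(i)}}-\mu_Q\big)\Big)(\xi_\tau,\tau)\,d\tau+d\beta_\tau,\qquad\xi_0=0,\tag{1}$$

and decodes $\lim_{\tau\to\infty}\xi_\tau/\tau$. It returns a failure symbol if the solution explodes or the limit does not exist. For $k=2$, this is the continuous-time form of Algorithm 1 of [Wan+23] with guidance scale one.

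**Definition 2.2.** The *transfer error* of an autoencoder is

$$\mathrm{Err}=\sup_{Q,Q^*\in\mathcal P}\mathrm{TV}\big(\text{law of the output of (1)},\ p[Q^*]\big).$$

The error is measured on decoded images only. The supremum covers all product distributions, as does the definition of disentanglement. It includes prompts such as "a person" that leave a concept uncertain.

## 3 Errors Cannot Cancel

To rule out every latent space, we need a consequence of small transfer error that makes no reference to coordinates. Showing that the drift in (1) is wrong does not suffice, since a sampler might correct an early mistake with a later one.

**The Posterior Path** We follow what the noisy latent reveals about the concepts. From now on, $\mathbb P$ and $\mathbb E$ refer to $Z\sim U$, and $\mathcal F_\tau$ is the history of $\xi$ up to time $\tau$. Define the $\Delta$-valued posteriors

$$\rho(y)=\mathbb P(Z=\cdot\mid Y=y),\qquad\pi_\tau=\mathbb P(Z=\cdot\mid\mathcal F_\tau).$$

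The process $\pi_\tau$ is a continuous martingale starting at $U$. For an invertible autoencoder it ends at $\rho(Y)$. The latent space determines the route between these endpoints.

**Definition 3.1.** For $\pi\in\Delta$, let $\bar\pi$ be the product of its marginals, and let $\mathrm{dep}(\pi)=|\pi-\bar\pi|$ in the Euclidean norm. The *path dependence* of an autoencoder is $\mathrm{Dep}=\mathbb E\sup_\tau\mathrm{dep}(\pi_\tau)$.

**Theorem 3.2.** *Fix a concept model. Along any sequence of autoencoders, $\mathrm{Err}\to0$ implies $\mathrm{Dep}\to0$. Along any sequence of invertible autoencoders, the converse holds too.*

(Proof in Appendix B.)

The forward direction rests on one identity. Perturb two factors of the source and the same two factors of the target, and evaluate a suitable likelihood ratio at the sampler's output. The mixed fourth derivative of its mean equals the expected quadratic variation of a posterior covariance between the two concepts. Every noise level contributes to this quantity with the same sign.

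**Corollary 3.3.** *An invertible autoencoder has $\mathrm{Err}=0$ if and only if $s_t$ is arithmetically disentangled for every $t>0$.*

*Proof.* Under disentanglement the drift in (1) is $\mu_{Q^*}$, and the sampler is exact. Conversely, $\mathrm{Err}=0$ gives $\mathrm{Dep}=0$. The posterior is a continuous function of $\xi_\tau$, which has a positive density, so the posterior is a product everywhere. The difference $s_t[Q]-s_t[U]$ is the gradient of $\log\sum_zQ(z)\pi_\tau(z)$. For $Q\in\mathcal P$ this is then a sum over concepts. □

In words: correct final samples require additive scores at every noise level.

**The Role of Uncertain Prompts** Point masses alone would not give this conclusion. If $Y\sim N((z+w)e_1,I)$ with $z,w\in\{0,1\}$ and $X=Y$, then transfer between point masses is exact. Yet the posterior contains the interaction factor $e^{-zw}$.

## 4 Taking Turns

By Theorem 3.2, we want the posterior to travel from $U$ to $\rho(Y)$ while staying near $\mathcal P$. One way to do so is to update one factor at a time. We now describe the data for which this is possible.

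**Definition 4.1.** A family of densities $p'(y\mid z)$ is *turn-taking* if there are Euclidean-valued functions $S_1,\dots,S_n$ of $Y$ and indices $i_1,\dots,i_n\in\{1,\dots,k\}$ such that

1. the law of $S_j$ given $S_{<j}$ and $Z$ depends on $Z$ only through $Z_{i_j}$, and
2. the law of $Y$ given $S_1,\dots,S_n$ and $Z$ does not depend on $Z$.

A concept model is *sequentially separable* if it is a limit of turn-taking families, in total variation for each $z$.

Causally separable models are turn-taking, with one turn per concept and no dependence on the past. So is any causal graph on the features of $Y$ in which each mechanism is affected by at most one concept: list the features in topological order.

We also want a way to certify that no schedule of turns exists. Call $\Phi:\mathcal P\to\mathbb R$ *separately convex* if it is convex in each factor when the others are fixed.

**Theorem 4.2.** *For any concept model, the following are equivalent.*

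*(i) For every $\varepsilon>0$, some autoencoder has $\mathrm{Err}\le\varepsilon$.*

*(ii) For every $\varepsilon>0$, some smooth diffeomorphism from $\mathbb R^m$ onto the open unit ball, decoded by its inverse, has $\mathrm{Err}\le\varepsilon$.*

*(iii) The model is sequentially separable.*

*(iv) Almost surely $\rho(Y)\in\mathcal P$, and $\Phi(U)\le\mathbb E\,\Phi(\rho(Y))$ for every continuous separately convex $\Phi$.*

(Proof in Appendix B.)

In words: when the concepts take turns, an encoder can give each turn its own scale, so that the sampler attends to one concept at a time. When they do not, extra dimensions, random encodings and lossy decoders are of no help.

For differentiable densities, the first clause of (iv) already makes the clean score arithmetically disentangled. The inequalities in (iv) are the additional requirement that diffusion imposes.

### 4.1 Examples

The first two examples show that both of the following implications are strict:

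$$\text{causally separable}\ \Longrightarrow\ \text{sequentially separable}\ \Longrightarrow\ \text{arithmetically disentangled}.$$

**Antlers** Let $w\in\{0,1\}$ be species and $z\in\{0,1\}$ be sex. Draw a body coordinate $Y_1\sim N(w,1)$, and then an antler coordinate $Y_2\sim N(zY_1,1)$. This model takes two turns.

It is not causally separable, nor a limit of such models. Under causal separability the affinity $\int\sqrt{p(y\mid0,w)\,p(y\mid1,w)}\,dy$ cannot depend on $w$, and here it equals $\sqrt{4/5}\,e^{-w^2/10}$.

Transfer fails for $X=Y$. If $\Sigma_z$ is the covariance of $Y$ given the concepts, changing $w$ shifts the noisy score by $(\Sigma_z+tI)^{-1}(1,z)^\top$. For $t>0$, the second coordinate of this vector vanishes when $z=0$ and not when $z=1$. So $\mathrm{Err}>0$ by Corollary 3.3.

In contrast, the linear encoder $X=(Y_1,\lambda Y_2)$ has $\mathrm{Err}\to0$ as $\lambda\to0$. We verify this at the end of Appendix B.

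**Additive Scores That No Autoencoder Can Use** Let $z,w\in\{-1,1\}$, and let $\gamma$ be the standard Gaussian density. Split $\mathbb R^m$ into three regions of $\gamma$-mass $1/3$. Let $(u(y),v(y))$ equal $(1,5)$, $(2,-4)$ and $(-3,-1)$ on the respective regions. Then $u$, $v$ and $uv$ have mean zero, so

$$p(y\mid z,w)=\gamma(y)\Big(1+\frac{z\,u(y)}6\Big)\Big(1+\frac{w\,v(y)}6\Big)\tag{2}$$

is a concept model. Its posterior is a product with means $(\bar z,\bar w)=(u/6,v/6)$.

The function $\Phi=(1-6\bar z)_+(1+6\bar w)_+$ is separately convex. It equals $1$ at $U$ and vanishes at all three posteriors. By Theorem 4.2, there is an $\varepsilon_0>0$ such that every autoencoder has $\mathrm{Err}\ge\varepsilon_0$.

The example can be made smooth. Mollify $u$ and $v$, subtract their means, and subtract from $v$ its $L^2(\gamma)$ projection on $u$. For a fine enough mollification we still have $|u|,|v|<6$ and $\mathbb E\Phi(\rho(Y))<1$. Averaging (2) over a product distribution replaces $z$ and $w$ by their means, so the clean score is exactly disentangled. It remains so after any diffeomorphism.

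**Zero Error May Be Unattainable** In (2), use the values $(1,1)$, $(-1,1)$ and $(0,-2)$ instead. This model takes two turns: $w$ governs $v$, and then $z$ governs $u$. So the infimum of the transfer error is zero.

Let $\alpha_1,\alpha_2,\alpha_3$ be the probabilities of the regions given $\mathcal F_\tau$. Under $\pi_\tau$, the covariance of $z$ and $w$ is $(\alpha_1-\alpha_2)\alpha_3/12$, and $\alpha_3>0$ at every finite $\tau$. By Theorem 3.2, zero error would force $\bar z=(\alpha_1-\alpha_2)/6$ to vanish for all $\tau$. But it would also force $\pi_\infty=\rho(Y)$, by Lemma B.1. Hence the infimum is not attained.

**Three Concepts** Partition $\{0,1\}^3$ into the cells $000$, $111$, $01{*}$, ${*}01$ and $1{*}0$. This is a standard subcube partition that comes from no decision tree. Flip each bit of $Z$ independently with probability $1/4$ to obtain $Z'$. Draw $Y$ from $\gamma$ conditioned on one of five regions that partition $\mathbb R^m$, according to the cell of $Z'$.

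If $(Z_2,Z_3)$ is merged into a single concept, the model is turn-taking. The pair announces whether $Z_2'Z_3'=01$. If not, the first concept announces $Z_1'$, and the pair names the cell. The other two groupings work by cyclic symmetry.

Nevertheless, the triple is not sequentially separable. The path $\pi_\tau$ stays in the convex hull $C$ of the five values of $\rho$. Let $T$ be the flip operator, which is the tensor cube of an invertible matrix. For $\pi\in C$, the function $T^{-1}\pi$ is constant on cells. If $\pi$ is also a product near $U$, then $T^{-1}\pi$ is a positive product, and the three starred cells force each of its factors to be uniform. So $U$ is isolated in $C\cap\mathcal P$.

It follows that $\mathrm{dep}$ is bounded below on a small sphere around $U$ in $C$. No value of $\rho$ equals $U$, so the path of every invertible autoencoder crosses this sphere. Theorem 3.2 then rules out (ii).

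## 5 Related Work

The concept formalism and the transfer operation are from Wang et al. [Wan+23], and related score combinations appear in [Liu+22]. Du et al. [Du+23] pointed out that noising does not commute with composition. Skreta et al. [Skr+25] correct the discrepancy with Feynman–Kac weights, and our equation (7) is a path-space form of such a weight. Gaudi et al. [GSB25] encourage conditional independence of attributes through a training penalty.

The closest result is due to Bradley et al. [Bra+25]. They prove that composed scores sample correctly when the conditionals factorize in orthogonal coordinates. They also show that factorization in nonlinear features gives the right composed distribution, although reverse diffusion may fail to sample it. Soiffer et al. [Soi+26] motivate composition by interventions on upstream and downstream mechanisms, which form a two-turn model in our terms, and they compute the failure of naive composition for Gaussians. These works give sufficient conditions, and failures in particular coordinates. Theorem 4.2 gives a necessary and sufficient condition over all latent spaces, judged by the output distribution alone.

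The geometry of taking turns is well studied. Martingales that move one coordinate at a time are the bi-martingales of Aumann and Hart [AH86], and they describe the Bayesian conversations of [Pae+23]. Signals whose likelihood merely factorizes are the pseudotranscripts of [PP15], and it is known that these need not come from a protocol. The duality with separately convex functions in Lemma B.4 is an instance of Pedregal's argument for laminates [Ped93]. Products of positive parts are standard test functions in that theory; see [Tar93]. Their pairing with martingales follows Burkholder's method [Bur84]. The crossing argument in our last example resembles that of [Ben+99], and placing messages at separated amplitudes is superposition coding [Cov72]. Our contribution is Theorem 3.2 and the resulting equivalence between this geometry and the accuracy of concept transfer.

## 6 Discussion

We asked which failures of concept transfer could be removed by changing the latent space. Interaction between concepts can be accommodated when it passes through features that have already been drawn. Additivity of the clean score, on the other hand, does not guarantee that any latent space will work.

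The results assume exact scores and the continuous-time stochastic sampler. They do not cover the probability-flow ODE, stronger guidance, or concept projection. Our encoders are built from the true model and can have very large distortion, and we have not computed the constant $\varepsilon_0$ in Section 4.1.

Image features are known to emerge in narrow windows of noise level [LC24]. It would be useful to test whether successful transfer in trained models coincides with the concepts having separate windows.

## A Concept Posteriors in Diffusion Models

We collect some standard facts. Constants $K$ may depend on $\Omega$ and on parameters fixed in the surrounding statement. They never depend on the autoencoder or its dimension. We write $\mathbb P_Q$ for the law with $Z\sim Q$, so that $d\mathbb P_Q/d\mathbb P=|\Omega|Q(Z)\le|\Omega|$.

**Likelihood Ratios** Let $\Lambda_Q(\xi,\tau)=\mathbb E_Q\exp(\xi\cdot X-\tau|X|^2/2)$. Bayes' rule gives $\mu_Q=\nabla\log\Lambda_Q$. It also shows that conditional expectations of bounded functions of $(Z,Y)$ given $\mathcal F_\tau$ are continuous functions of $(\xi_\tau,\tau)$. By the moment assumption, $\mu_Q$ is locally Lipschitz in $\xi$, including at $\tau=0$. So (1) has a pathwise unique solution up to explosion.

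Under $\mathbb P_Q$, the innovation $\beta^Q=\xi-\int\mu_Q\,d\tau$ is an $\mathcal F_\tau$-Brownian motion. In particular, for $Q^*=Q$ the sampler outputs the $\mathbb P_Q$-law of $Y'$.

Put $\ell_Q(\pi)=\log\big(|\Omega|\sum_zQ(z)\pi(z)\big)$. The density of $\mathbb P_Q$ with respect to $\mathbb P$ on $\mathcal F_\tau$ is $e^{\ell_Q(\pi_\tau)}$, for all $\tau\le\infty$. For finite $\tau$ it equals $\Lambda_Q/\Lambda_U$. Since $\Lambda_Q$ solves the backward heat equation, Itô's formula gives

$$d(\ell_{Q'}-\ell_Q)(\pi_\tau)=(\mu_{Q'}-\mu_Q)\cdot d\beta^Q_\tau-\tfrac12|\mu_{Q'}-\mu_Q|^2\,d\tau.\tag{3}$$

**Quadratic Variation** Let $V_\tau=\sum_z\langle\pi(z)\rangle_\tau$ and $V=V_\infty$. The energy inequality [DM82, Chapter VI] states that a continuous adapted increasing process with $V_0=0$ and $\mathbb E[V_\infty-V_\tau\mid\mathcal F_\tau]\le1$ for all $\tau$ satisfies $\mathbb EV_\infty^n\le n!$. The hypothesis holds here because $|\pi_\infty|^2\le1$. Hence

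$$\mathbb Ee^{V/2}\le2.\tag{4}$$

For smooth $f,g$ on $\Delta$, write $f_\tau=f(\pi_\tau)$ and

$$[f,g]=\langle f,g\rangle_\infty=\sum_{z,z'}\int_0^\infty\partial_zf(\pi_\tau)\,\partial_{z'}g(\pi_\tau)\,d\langle\pi(z),\pi(z')\rangle_\tau,\qquad[f]=[f,f].\tag{5}$$

Then $|[f,g]|\le\|\nabla f\|_\infty\|\nabla g\|_\infty V$, and $f\mapsto(\mathbb E[f,f])^{1/2}$ is a seminorm. Under $\mathbb P$, the process $f_\tau$ is an $L^2$-bounded martingale plus a process of total variation at most $K\|\nabla^2f\|_\infty V$.

## B Proofs

We begin with three lemmas about an autoencoder with $\mathrm{Err}\le\varepsilon$, where $0<\varepsilon\le1$.

**Lemma B.1.** $\mathbb E|\pi_\infty-\rho(Y)|^2+\mathbb E|\pi_\infty-\rho(Y')|^2\le2\varepsilon$.

*Proof.* Taking $Q=Q^*=\delta_z$ shows that the laws of $(Z,Y)$ and $(Z,Y')$ are $\varepsilon$-close in total variation. We have $\mathbb E[\delta_Z\mid X,Y']=\pi_\infty$ and $\mathbb E[\delta_Z\mid X,Y]=\rho(Y)$. Applying Pythagoras twice, the sum in the statement equals

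$$\mathbb E|\delta_Z-\rho(Y')|^2-\mathbb E|\delta_Z-\rho(Y)|^2.$$

Squared distances in $\Delta$ lie in $[0,2]$, so this difference is at most $2\varepsilon$. □

For the next two lemmas, fix $\kappa>0$ and $Q\in\mathcal P$ with $\min_zQ(z)\ge\kappa$. Constants depend on $Q$ only through $\kappa$, and $\mathbb P_Q$ and $\mathbb P$ are comparable up to such constants.

Let $A,B\subset\Omega$ be events determined by two different concepts. For $\pi\in\Delta$, let $\pi^Q(z)\propto Q(z)\pi(z)$, so that $\pi_\tau^Q$ is the posterior under the prior $Q$. Define smooth functions on $\Delta$ by

$$a=\pi^Q(A),\qquad b=\pi^Q(B),\qquad c=\pi^Q(A\cap B)-ab.$$

Under $\mathbb P_Q$, the processes $a_\tau$, $b_\tau$ and $c_\tau+a_\tau b_\tau$ are bounded martingales. Also $c_0=0$, since $Q$ is a product. Therefore

$$N_\tau=c_\tau+\langle a,b\rangle_\tau\ \text{ is a }\mathbb P_Q\text{-martingale},\qquad N_0=0,\qquad\mathbb E_QN_\infty^2=\mathbb E_Q[c,c].\tag{6}$$

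**Lemma B.2.** $\mathbb E[c,c]\le K\varepsilon^{1/10}$.

*Proof.* Let $Q_{qr}\propto Q\exp(q\mathbf 1_A+r\mathbf 1_B)$, which lies in $\mathcal P$, and let $\phi_{qr}=\ell_{Q_{qr}}$. At $q=r=0$,

$$\partial_q\phi=a-Q(A),\qquad\partial_r\phi=b-Q(B),\qquad\partial_q\partial_r\phi=c.$$

Consider the sampler with source $Q_{qr}$ and target $Q_{q'r'}$. Here $\theta=(q,r,q',r')\in[-h_0,h_0]^4$, and $h_0\le1$ is a small constant depending only on $\Omega$ and $\kappa$.

**Part I: The law of the sampler.** Define

$$D(\theta)=(\phi_{q'r'}-\phi_{q'r}-\phi_{qr'}+\phi_{qr})(\pi_\infty)+[\phi_{q'r}-\phi_{qr},\ \phi_{qr'}-\phi_{qr}].$$

By (5), $D$ is pathwise smooth in $\theta$. Its derivatives of order at most five are bounded by $K(1+V)$, and $|D|\le K|\theta|^2(1+V)$.

Let $M$ and $M'$ be the martingale parts of $(\phi_{q'r}-\phi_{qr})(\pi_\tau)$ and $(\phi_{qr'}-\phi_{qr})(\pi_\tau)$ under $\mathbb P_{Q_{qr}}$. By (3), their integrands are the two increments that (1) adds to $\mu_{Q_{qr}}$. We have $\langle M+M'\rangle_\infty\le K|\theta|^2V$, so (4) gives Novikov's condition for small $h_0$. Stochastic exponentials satisfy $\mathcal E(M+M')=\mathcal E(M)\mathcal E(M')e^{-\langle M,M'\rangle}$. Girsanov's theorem now shows that $\xi$ solves (1) under the probability measure with $\mathbb P$-density

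$$L=e^{\phi_{qr}(\pi_\infty)}\,\mathcal E(M+M')_\infty=\exp\big(\phi_{q'r'}(\pi_\infty)-D(\theta)\big).\tag{7}$$

This density is $\mathcal F_\infty$-measurable, so it leaves the decoding step unchanged. Under the new measure, $Y'$ therefore has the law of the sampler's output. By (4), $\mathbb EL^2\le K$ for small $h_0$.

**Part II: A test of the output.** The function $F=\exp(\phi_{00}-\phi_{q'r'})$ is bounded and Lipschitz on $\Delta$, with constants at most $K$. Moreover $F\circ\rho=p[Q]/p[Q_{q'r'}]$, which has mean one under the target. Hence $|\mathbb E(LF(\rho(Y')))-1|\le K\varepsilon$. By Lemma B.1 and Cauchy–Schwarz, replacing $\rho(Y')$ by $\pi_\infty$ costs at most $K\sqrt\varepsilon$. Thus

$$H(\theta):=\mathbb E\big(LF(\pi_\infty)\big)=\mathbb E_Qe^{-D(\theta)}\quad\text{satisfies}\quad|H(\theta)-1|\le K\sqrt\varepsilon.\tag{8}$$

The bounds on $D$ and (4) allow five differentiations under the expectation. The resulting derivatives of $H$ are bounded by $K$.

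**Part III: The fourth derivative.** Write $\partial^4=\partial_q\partial_r\partial_{q'}\partial_{r'}$. After expanding the bracket in $D$, the only term that depends on all four variables is $[\phi_{q'r},\phi_{qr'}]$. So $\partial^4D(0)=[c,c]$. Taylor expansion also gives, pathwise,

$$D(\theta)=N_\infty\,(q'-q)(r'-r)+O(|\theta|^3).$$

The coefficient of $qrq'r'$ in $D^2/2$ is therefore $2N_\infty^2$, and higher powers of $D$ are $O(|\theta|^6)$. Using (6),

$$\partial^4H(0)=2\,\mathbb E_QN_\infty^2-\mathbb E_Q[c,c]=\mathbb E_Q[c,c].\tag{9}$$

For $0<h\le h_0$, the alternating sum of $H$ over $\{0,h\}^4$ equals $\int_{[0,h]^4}\partial^4H$. This is within $Kh^5$ of $h^4\,\partial^4H(0)$. By (8), the same sum is at most $K\sqrt\varepsilon$ in absolute value. So $\mathbb E_Q[c,c]\le K(\sqrt\varepsilon\,h^{-4}+h)$. Take $h=h_0\varepsilon^{1/10}$. □

Small quadratic variation does not by itself prevent $c_\tau$ from drifting. The next lemma excludes this.

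**Lemma B.3.** $\mathbb E\sup_\tau c_\tau^2+\mathbb E\sup_\tau\langle a,b\rangle_\tau^2\le K\varepsilon^{1/40}$.

*Proof.* Put $\eta=\varepsilon^{1/10}$. Let $c^h$ be the function $c$ formed with $Q_{h0}$ in place of $Q$. Direct differentiation gives

$$\dot c:=\partial_hc^h\big|_{h=0}=(1-2a)\,c.$$

For $0<h\le1$, the gradient of $\dot c-(c^h-c)/h$ is bounded by $Kh$. Apply Lemma B.2 to $Q$, and to $Q_{h0}$ with $\kappa/e$ in place of $\kappa$. This gives $(\mathbb E[\dot c,\dot c])^{1/2}\le K(\sqrt\eta/h+h)$. Taking $h=\eta^{1/4}$ yields $\mathbb E[\dot c,\dot c]\le K\sqrt\eta$.

Since $2c\,\nabla a=(1-2a)\nabla c-\nabla\dot c$ and $|1-2a|\le1$,

$$4\,\mathbb E\int_0^\infty c_\tau^2\,d\langle a\rangle_\tau\le2\,\mathbb E[c,c]+2\,\mathbb E[\dot c,\dot c]\le K\sqrt\eta.$$

Itô's formula and (6) give

$$c_\tau^2=2\int_0^\tau c\,dN-2\int_0^\tau c\,d\langle a,b\rangle+\langle c\rangle_\tau.$$

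Take suprema and $\mathbb P_Q$-expectations. The first term contributes at most $K\sqrt\eta$, by Doob's inequality. By the Kunita–Watanabe inequality, the second is at most $2\big(\int c^2\,d\langle a\rangle\big)^{1/2}[b]^{1/2}$, so it contributes at most $K\eta^{1/4}$. The third contributes at most $K\eta$. Finally, $\langle a,b\rangle=N-c$, and Doob's inequality gives $\mathbb E_Q\sup_\tau N_\tau^2\le K\eta$. □

### Proof of Theorem 3.2

**Part I: Small error implies small dependence.** Let $G(\pi)$ be the sum of $c(\pi)^2$ over all pairs $A,B$ as above, averaged over $Q$ in a small neighborhood of $U$ in $\mathcal P$. This is a continuous function on $\Delta$, and Lemma B.3 gives $\mathbb E\sup_\tau G(\pi_\tau)\le K\varepsilon^{1/40}$.

Suppose $G(\pi)=0$, and consider the cumulant generating function

$$(f_1,\dots,f_k)\mapsto\log\sum_z\pi(z)\exp\sum_if_i(z_i).$$

Its mixed second derivatives between different blocks are the covariances $c$, so they vanish near the origin. It is therefore additive over blocks there, and $\pi\in\mathcal P$.

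By compactness, for each $\delta>0$ there is a $K_\delta$ with $\mathrm{dep}\le\delta+K_\delta G$ on $\Delta$. Hence $\mathrm{Dep}\le\delta+KK_\delta\varepsilon^{1/40}$, which proves the first claim.

**Part II: Small dependence implies small drift error.** Now let the autoencoder be invertible, so that $\pi_\infty=\rho(Y)$. Fix $\kappa<1/|\Omega|$, and let $\sigma$ be the first time that $\min_z\pi_\tau(z)\le\kappa$. If $\pi_\sigma(z)\le\kappa$, then Markov's inequality gives $\pi_\infty(z)\le2\kappa$ with conditional probability at least $1/2$. So

$$\mathbb P(\sigma<\infty)\le\omega(\kappa):=2\,\mathbb P\big(\min_z\rho(Y)(z)\le2\kappa\big).$$

The function $\omega$ does not depend on the autoencoder. It tends to zero with $\kappa$ because the densities are positive.

For $Q,Q^*\in\mathcal P$, set $\psi=\sum_i\ell_{Q^{(i)}}-(k-1)\ell_Q-\ell_{Q^*}$. This vanishes at every positive product distribution. On the convex set $\{\min_z\pi(z)\ge\kappa^k\}$, its derivatives up to order two are bounded uniformly in $Q,Q^*$. Up to time $\sigma$, both $\pi_\tau$ and $\bar\pi_\tau$ lie in this set, so $|\psi_\tau|\le K_\kappa\,\mathrm{dep}(\pi_\tau)$.

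Let $e_\tau$ be the drift in (1) minus $\mu_{Q^*}$, evaluated at $(\xi_\tau,\tau)$. By (3), $d\langle\psi\rangle=|e|^2d\tau$. Itô's formula and (4) give

$$\mathbb E\int_0^\sigma|e|^2d\tau=\mathbb E\Big(\psi_\sigma^2-2\int_0^\sigma\psi\,d\psi\Big)\le K_\kappa\,\mathbb E\Big((1+V)\sup_\tau\mathrm{dep}(\pi_\tau)\Big)\le K_\kappa\sqrt{\mathrm{Dep}}.$$

**Part III: Small drift error implies small output error.** Fix $\delta>0$. Let $\sigma'$ be the earlier of $\sigma$ and the first time that $\int_0^\tau|e|^2$ reaches $\delta$. Let $\tilde{\mathbb P}$ have density $\mathcal E\big(\int e\cdot d\beta^{Q^*}\big)_{\sigma'}$ with respect to $\mathbb P_{Q^*}$. The relative entropy is at most $\delta/2$, so Pinsker's inequality gives $\mathrm{TV}(\tilde{\mathbb P},\mathbb P_{Q^*})\le\sqrt\delta/2$.

Under $\tilde{\mathbb P}$, the process $\xi$ solves (1) until time $\sigma'$. By pathwise uniqueness, the sampler driven by the same Brownian motion outputs $Y$ on the event $\{\sigma'=\infty\}$. Its error is therefore at most

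$$\mathbb P_{Q^*}(\sigma'<\infty)+\sqrt\delta\ \le\ |\Omega|\Big(\omega(\kappa)+K_\kappa\delta^{-1}\sqrt{\mathrm{Dep}}\Big)+\sqrt\delta.$$

This bound is uniform in $Q,Q^*$. Let $\mathrm{Dep}\to0$, and then let $\kappa,\delta\to0$. □

### Proof of Theorem 4.2

We identify $\mathcal P$ with a product of simplices, and first record a smoothing fact. A bounded separately convex function is locally Lipschitz on the relative interior of $\mathcal P$. Contracting its argument toward $U$ and mollifying gives smooth separately convex functions on $\mathcal P$ that converge to it boundedly on that interior. If $\rho(Y)\in\mathcal P$, then $\rho(Y)$ lies in the interior, by positivity. So the inequality in (iv) for smooth $\Phi$ implies the same inequality for all bounded separately convex $\Phi$.

We need two more lemmas. A *splitting* of $x\in\mathcal P$ is a finite $\mathcal P$-valued martingale $R_0=x,R_1,\dots,R_n$, for the filtration of random bits $S_1,\dots,S_n$, in which step $j$ changes only the factor $i_j\equiv j\pmod k$. Because only one factor changes at a time, it is also a martingale in $\Delta$.

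**Lemma B.4.** *Assume (iv). For every $\eta>0$, there is a splitting of $U$ whose bits are functions of $Y$, with $\|\rho(Y)-R_n\|_{L^2}\le\eta$.*

*Proof.* Let $\mathcal L(x)$ be the set of terminal laws of splittings of $x$. Suppose $x=\alpha x'+(1-\alpha)x''$, where $x'$ and $x''$ differ in at most one factor. Prepending a step and padding with trivial steps gives

$$\alpha\mathcal L(x')+(1-\alpha)\mathcal L(x'')\subset\mathcal L(x).$$

So each $\mathcal L(x)$ is convex. For continuous $F$, it also follows that $F_*(x)=\inf_{\nu\in\mathcal L(x)}\int F\,d\nu$ is bounded and separately convex, with $F_*\le F$.

Suppose the law of $\rho(Y)$ were outside the weak closure of $\mathcal L(U)$. The Hahn–Banach theorem would give a continuous $F$ with $\mathbb EF(\rho(Y))<F_*(U)$. But (iv) and the smoothing fact give

$$F_*(U)\le\mathbb EF_*(\rho(Y))\le\mathbb EF(\rho(Y)),$$

a contradiction. Since $\mathcal P$ is compact, some splitting can therefore be coupled with $Y$ so that $\|\rho(Y)-R_n\|_{L^2}\le\eta/2$.

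Partition $\mathcal P$ into finitely many cells of diameter at most $\eta/4$. The law of $Y$ has no atoms. We can thus redefine the bits as functions of $Y$, keeping their joint law with the cell of $\rho(Y)$. This changes the distance by at most $\eta/2$. □

**Lemma B.5.** *Let $R_0=U,R_1,\dots,R_n$ be $\mathcal P$-valued functions of $Y$ with $\mathbb ER_n=U$, such that step $j$ changes only a fixed factor $i_j$. Consider invertible autoencoders and times $0=\tau_0<\tau_1<\dots<\tau_n=\infty$, all depending on $\lambda$. For $0<j<n$, put $O_j=\xi_{\tau_j}/\sqrt{\tau_j}$. Suppose there are variables $O_j'$ such that, as $\lambda\to0$,*

1. *the total variation distance between the laws of $(Y,O_j)$ and $(Y,O_j')$ tends to zero, and*
2. *$\mathbb E[R_n\mid O_j']\to R_j$ in $L^2$.*

*Then $\limsup_{\lambda\to0}\mathrm{Dep}\le K\|\rho(Y)-R_n\|_{L^2}$, where $K$ depends only on $\Omega$.*

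*Proof.* Let $M_\tau=\mathbb E[R_n\mid\mathcal F_\tau]$. We first show that $M_{\tau_j}\to R_j$ in $L^2$. This is immediate for $j=0$ and $j=n$.

Otherwise, choose $\Delta$-valued functions with $f(O_j)=M_{\tau_j}$ and $f'(O_j')=\mathbb E[R_n\mid O_j']$. Then

$$\mathbb E|f(O_j)-f'(O_j)|^2=\mathbb E|R_n-f'(O_j)|^2-\mathbb E|R_n-f(O_j)|^2.$$

Replacing $O_j$ by $O_j'$ changes the right side by $o(1)$ and makes it nonpositive. So the left side tends to zero. The two hypotheses also give $f'(O_j)\to R_j$ in $L^2$, which proves the claim.

Let $T_j$ be the product distribution that takes factor $i_j$ from $R_j$ and its other factors from the marginals of $M_{\tau_{j-1}}$. Then $T_j-M_{\tau_j}\to0$ in $L^2$. For $\tau\in[\tau_{j-1},\tau_j]$, the distribution $\mathbb E[T_j\mid\mathcal F_\tau]$ is a product, because all but one factor of $T_j$ are $\mathcal F_\tau$-measurable. By Doob's inequality, its maximal distance from $M_\tau$ on this interval tends to zero in $L^2$. Since $\mathrm{dep}$ is Lipschitz, $\mathbb E\sup_\tau\mathrm{dep}(M_\tau)\to0$.

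Finally, Doob's inequality gives $\mathbb E\sup_\tau|\pi_\tau-M_\tau|\le2\|\rho(Y)-R_n\|_{L^2}$. □

We now prove the theorem. Clearly (ii) implies (i).

**Part I: (i) implies (iv).** Take autoencoders with $\mathrm{Err}\to0$. Lemma B.1 gives $\mathbb E|\pi_\infty-\rho(Y)|^2\to0$, and Theorem 3.2 gives $\mathbb E\,\mathrm{dep}(\pi_\infty)\to0$. So $\rho(Y)\in\mathcal P$ almost surely.

Let $\Phi$ be smooth and separately convex. Apply Itô's formula to $\Phi(\bar\pi_\tau)$, viewed as a function of the marginals, each of which is a bounded martingale. The second-order terms within one concept are nonnegative, by separate convexity.

Every other second-order term has the form $\int\Psi_\tau\,d\langle a,b\rangle_\tau$. Here $\Psi$ is a mixed second derivative of $\Phi$, and $a,b$ are as in Lemma B.3 with $Q=U$. Integration by parts gives

$$\Big|\mathbb E\int_0^\infty\Psi\,d\langle a,b\rangle\Big|=\Big|\mathbb E\Big(\Psi_\infty\langle a,b\rangle_\infty-\int_0^\infty\langle a,b\rangle\,d\Psi\Big)\Big|\le K_\Phi\,\mathbb E\Big((1+V)\sup_\tau|\langle a,b\rangle_\tau|\Big).$$

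The martingale part of the last integral has mean zero by (4). The right side tends to zero by Lemma B.3 and Cauchy–Schwarz. Hence $\Phi(U)\le\mathbb E\Phi(\bar\pi_\infty)+o(1)$. Passing to the limit and using the smoothing fact proves (iv).

**Part II: (iii) and (iv) are equivalent.** In a turn-taking family $p'$, Bayes' rule shows that observing $S_j$ reweights only factor $i_j$ of the posterior. The successive posteriors are thus products. They form a martingale that ends at the posterior $\rho'(Y)$ of the family. Conditional Jensen at each step proves (iv) for $p'$.

If $p'\to p$ in total variation, then $p'[U]\to p[U]$ and $\rho'p'[U]\to\rho\,p[U]$ in $L^1$. So $\int F(\rho')\,p'[U]\to\int F(\rho)\,p[U]$ for every continuous $F$ on $\Delta$. Taking $F=\mathrm{dep}$ and $F(\pi)=\Phi(\bar\pi)$ proves (iv) for $p$.

Conversely, assume (iv) and take a splitting from Lemma B.4. Define

$$p'(y\mid z)=|\Omega|\,R_n(y)(z)\,p[U](y).$$

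These are densities because $\mathbb ER_n=U$. The same formula with $\rho$ in place of $R_n$ gives $p$, so $p'$ is within $K\eta$ of $p$.

Under $p'(\cdot\mid z)$, a prefix $s_{\le j}$ has probability $|\Omega|R_j(z)\,\mathbb P(S_{\le j}=s_{\le j})$. After a past of positive probability, the next bit therefore has conditional probability

$$\frac{R_j(z)}{R_{j-1}(z)}\,\mathbb P(S_j=s_j\mid S_{<j}=s_{<j}).$$

This depends on $z$ only through $z_{i_j}$. The law of $Y$ given all the bits does not depend on $z$. So $p'$ is turn-taking.

**Part III: (iv) implies (ii).** Fix $\eta>0$ and a splitting from Lemma B.4, with bit string $S=S(Y)$. For $0<\lambda\le1/3$ and a bit string $s$ of length $j$, set $x(s)=\sum_{l\le j}\lambda^ls_l\,e_1$. We construct a diffeomorphism $g_\lambda$ onto the open unit ball such that

$$\mathbb P\big(|g_\lambda(Y)-x(S)|>\lambda^{n+1}\big)\le\lambda.\tag{10}$$

First identify $\mathbb R^m$ with the ball by any smooth diffeomorphism. Since $Y$ has a density, the Lebesgue density and Vitali covering theorems give finitely many disjoint closed balls, labeled by strings, with the following property. With probability at least $1-\lambda$, the point $Y$ lies in a ball labeled $S(Y)$.

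As $m\ge2$, a diffeomorphism of the unit ball can take any finite list of distinct points to any other list of the same length. Choose one that takes the center of each ball labeled $s$ to within $\lambda^{n+1}/2$ of $x(s)$. Precompose it with diffeomorphisms, supported in disjoint neighborhoods of the labeled balls, that shrink each ball sufficiently toward its center. This gives (10).

Now use $X=g_\lambda(Y)$, and put $\tau_j=\lambda^{-2j-1}$ for $0<j<n$. Then $O_j=\sqrt{\tau_j}\,X+\zeta$, with $\zeta$ an independent standard Gaussian. Set $O_j'=\sqrt{\tau_j}\,x(S_{\le j})+\zeta$.

Outside the event in (10), the two conditional means differ by at most $2\lambda^{j+1}\sqrt{\tau_j}=2\sqrt\lambda$. This verifies the first hypothesis of Lemma B.5.

Distinct prefixes give means of $O_j'$ that are at least $\sqrt{\tau_j}\,\lambda^j/2=\lambda^{-1/2}/2$ apart. So $S_{\le j}$ can be recovered from $O_j'$ with probability tending to one. By the martingale property, $\mathbb E[R_n\mid O_j']=\mathbb E[R_j\mid O_j']\to R_j$ in $L^2$. This verifies the second hypothesis.

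Hence $\limsup_{\lambda\to0}\mathrm{Dep}\le K\eta$. Since $\eta$ is arbitrary, there is a sequence of diffeomorphisms with $\mathrm{Dep}\to0$. Theorem 3.2 gives $\mathrm{Err}\to0$. □

### The Antler Encoder

Let $X=(Y_1,\lambda Y_2)$. Let $R_1$ be the posterior given $Y_1$, and let $R_2=\rho(Y)$. The first step changes only the species factor, and the second only the sex factor. With $\tau_1=1/\lambda$, we have

$$O_1=(\lambda^{-1/2}Y_1,\ \lambda^{1/2}Y_2)+\zeta,\qquad\text{and we set}\qquad O_1'=(\lambda^{-1/2}Y_1,\ 0)+\zeta.$$

The total variation distance in Lemma B.5 is at most $\sqrt\lambda\,\mathbb E|Y_2|$. Also $\mathbb E[R_2\mid O_1']=\mathbb E[R_1\mid O_1']\to R_1$ in $L^2$, because $R_1$ is a bounded continuous function of $Y_1$. Lemma B.5 gives $\mathrm{Dep}\to0$, and Theorem 3.2 gives $\mathrm{Err}\to0$. □
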